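\documentclass[11pt]{amsart}
\usepackage{geometry,amssymb,algorithm,algorithmic,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{How much transitivity forces a block?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Rohe and Qin showed that transitivity allows a small block in a large sparse graph to be recovered from a single seed node. Their theorems assume that the block is there. This paper determines how far transitivity itself can replace that assumption.

Consider all exchangeable random graph models whose edge probabilities are at most $p$ and in which a two-star closes into a triangle with probability at least $tp$. Draw the seed as the center of a typical two-star. The best probability with which one can guarantee to recover a small latent block around the seed is exactly $\max(4t-3,0)$. The impossibility result covers every estimator and every choice of small blocks. The matching guarantee comes from a local algorithm. It needs no smoothness, symmetry or control of the degree distribution, and the average degree can be a large constant while the network grows. In contrast, no clustering coefficient below one guarantees any blocks.
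\end{abstract}
\maketitle

\section*{Introduction}

Large networks tend to have few edges and many triangles. \cite{rq} observed that this combination helps the statistician, and called it the blessing of transitivity. They proved that their algorithm \texttt{LocalTrans}, which follows edges that lie in many triangles, recovers a planted block of fixed size inside an arbitrary sparse graph. This removes nearly every assumption about the rest of the network. The assumption that remains is that the seed belongs to a block. The strongest version of their result would drop that too, and derive the blocks from transitivity.

This paper finds exactly when that is possible. The answer depends on the ratio $t$ of the transitivity to the largest edge probability. Up to $t=3/4$, there may be no small block that any method can estimate. Above $3/4$, every exchangeable model of large enough average degree has small estimable blocks, and they account for a share of the network that is asymptotically at least $4t-3$. This share cannot be improved.

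The first part of the paper gives the examples and the lower bound. The second part, which takes most of the work, shows that no example can do better. It (1) finds an excess of nodes with similar neighborhoods whenever $t>3/4$, (2) proves that this excess cannot be sustained along a long chain, and (3) turns the resulting bounded clusters into blocks that a local algorithm estimates.

\subsection{Preliminaries}
The graph has nodes $1,\dots,n$, adjacency matrix $A$ and neighborhoods $N_i$. In an \textbf{exchangeable model}, latent positions $\xi_1,\dots,\xi_n$ are drawn independently from a standard Borel probability space $(\Omega,\mu)$. Given these, the edges are independent with probabilities $W(\xi_i,\xi_j)$, for a symmetric measurable $W$. The model may depend on $n$. Elements of $\Omega$ are called points. Define
\[
\lambda(x)=n\int W(x,y)\,d\mu(y),\qquad \lambda=\int\lambda(x)\,d\mu(x).
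\]
Up to a factor $1-1/n$, these are the expected degree at $x$ and the average degree. Following \cite{rq}, let
\[
p_{\max}=\sup W,\qquad p_\Delta=P(A_{23}=1\mid A_{12}=A_{13}=1).
\]

The seed is node 1. Since $p_\Delta$ is an average over two-stars, it can only describe the nodes at which two-stars are centered. Accordingly, let $P^*$ be the law under which $\xi_1$ has $\mu$-density proportional to $\lambda(x)^2$ and everything else is generated as above. When $\lambda(x)$ is constant, $P^*=P$.

\subsection{Blocks in exchangeable models}
A general model does not come with blocks, so the next definition leaves their choice open.

\begin{definition}
A \textbf{block system} is a countable family of disjoint measurable subsets of $\Omega$, called blocks. The \textbf{size} of a block $B$ is $n\mu(B)$. An estimator $\hat S=\hat S(A)\subset\{1,\dots,n\}$, possibly randomized, \textbf{$\gamma$-recovers} the block $B$ if $\xi_1\in B$ and
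\[
|\hat S\sd S_*|\le\gamma|S_*|,\qquad\text{where } S_*=\{j:\xi_j\in B\}.
\]
\end{definition}

The classes of a Stochastic Blockmodel are one example. A block system may depend on the model in any way, but it is fixed before the data are drawn. This separates inference about the model from description of one graph.

\subsection{Previous research}
The closest results fall into three groups.
\begin{enumerate}
\item \emph{Estimation of clusters.} \cite{rq} and \cite{gd} recover small planted blocks by thresholding counts of common neighbors. \cite{ebw} define clusters for a general graphon and estimate them when the graphon is fixed and piecewise Lipschitz, so that the graph is dense.
\item \emph{Structure of transitive graphs.} \cite{grs} prove that any graph whose transitivity is bounded below has disjoint dense subgraphs of radius two holding a constant share of its triangles. These clusters are extracted from the realized graph. Theorem \ref{lower} shows that, at transitivity up to $3/4$, no such procedure can be guaranteed to estimate latent blocks. Almost-clique decompositions \citep{hss} treat neighborhoods of density close to one.
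\item \emph{Transitivity from geometry.} It is known that triangles can come from a latent manifold instead of communities \citep{smwr}. The value $3/4$ is the transitivity of the ring lattice of large degree \citep{ws} and of the one-dimensional geometric graph \citep{dc}. Among translation invariant graphs on the line, it is maximal by the rearrangement inequality of \cite{riesz}. In a similar spirit, \cite{fournier} showed that near equality in Young's inequality on a unimodular group forces a compact open subgroup. An exchangeable model need not have any group structure.
\end{enumerate}
To my knowledge, no sharp level of transitivity that forces estimable blocks was previously known.

Several of the tools are borrowed. Symmetry as an obstacle to stable clustering appears in \cite{bvp}. The averaging identity in Lemma \ref{crowd} is a relative of one in \cite{gs}. The algorithm and its analysis use shared near neighbors \citep{jp}, random thresholds \citep{ilps}, sprinkling \citep{aks} and min-wise sampling \citep{broder}. The proofs do not rely on results from these papers.

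\section{Transitive models without blocks}\label{sec:lower}

The first example joins a Stochastic Blockmodel to a ring. Put $\omega=\lambda/(pn)$. Let $\Omega$ consist of $\lceil(4t-3)_+/\omega\rceil$ atoms of mass $\omega$ and one circle, which carries the remaining mass as arc length. Set $W(x,y)=p$ if $x$ and $y$ are the same atom, or are points of the circle at distance at most $\omega/2$. Otherwise set $W(x,y)=0$.

\begin{theorem}\label{lower}
Let $t\in[0,1)$, $p\in(0,1]$, $\lambda\ge1$ and $n\ge2\lambda/(p(1-t))$. The model above has $p_{\max}=p$, $p_\Delta\ge tp$ and $\lambda(x)\equiv\lambda$. For every block system, every estimator and all $\gamma,s,b>0$,
\begin{multline*}
P^*\big(\hat S\text{ $\gamma$-recovers a block of size between $s$ and $bn$}\big)\\
\le(4t-3)_++30\gamma+\frac4{\sqrt{\gamma s}}+\frac b{1-t}+\frac\lambda{pn}.
\end{multline*}
\end{theorem}

The proof is in Appendix \ref{appA}. The estimator may know both $W$ and the block system. The restriction on sizes is needed, because single nodes and the whole graph are trivial to recover. For any range of sizes that tend to infinity and are $o(n)$, the bound tends to $(4t-3)_++30\gamma$.

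\subsection{Implications for the clustering coefficient}
The other measure of transitivity discussed by \cite{rq} is the clustering coefficient $cc(A)$, the average over $i$ of the edge density of $N_i$. It has no corresponding threshold.

\begin{prop}\label{cc}
Let $\beta\in(0,1/2]$, $\lambda\ge1$ and $n\ge\lambda/\beta$. There is an exchangeable model with average degree $\lambda$ and
\[
E\,cc(A)\ge(1-\beta)\,P\big(\mathrm{Binomial}(n-1,\lambda/(2n))\ge2\big)
\]
in which the event in Theorem \ref{lower} has probability at most $30\gamma+4/\sqrt{\gamma s}+b/\beta$, under both $P$ and $P^*$, for every block system and every estimator.
\end{prop}

\section{Local blocks from transitivity alone}\label{sec:upper}

This section shows that Theorem \ref{lower} is sharp. Fix a known upper bound $p\le1$ on $p_{\max}$. The choice $p=1$ is always available.

\subsection{Crowded points}
Let $w=W/p$, $w_x=w(x,\cdot)$ and $\nu=n\mu$. Define
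\[
d(x)=\int w_x\,d\nu,\qquad K(x,y)=\int w_xw_y\,d\nu,\qquad \delta(x,y)=d(x)+d(y)-2K(x,y).
\]
Thus $d(x)=\lambda(x)/p$, and
\begin{equation}\label{delta}
\delta(x,y)=\int\big[w_x(1-w_y)+w_y(1-w_x)\big]\,d\nu\ \ge\ \|w_x-w_y\|_1
\end{equation}
measures the Hamming distance between two neighborhoods. Also define
\[
G_{xx'}(s)=\int_{\{y:\ \delta(x,y)\le s,\ \delta(x',y)\le s\}}w_x\,d\nu,\qquad
H_x(s)=\int_{\{y:\ d(y)>s\}}w_x\,d\nu .
\]
On the ring, $G_{xx}(s)=s$ for $0\le s\le d(x)$. A point will be called crowded if it beats the ring at some radius.

Fix $\eps\le1/80$ with $1/\eps$ an integer, and a tuning parameter $u\in[0,1]$. Put
\[
\eta=p\eps/4,\qquad D=2/\eta,\qquad e=\eta u .
\]
A \textbf{scale} is a pair $\sigma=(\Lambda,\rho)$ with $\Lambda\in\{1,2,4,\dots\}$ and $\rho\in\{0,\eps,2\eps,\dots,1\}$. \emph{At a given scale, all quantities are measured in units of $\Lambda$}. That is, $\nu$ is replaced by $\nu/\Lambda$ in the definitions above.

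\begin{definition}\label{def:crowd}
A point $x$ is \textbf{crowded} at scale $(\Lambda,\rho)$ if
\begin{align}
d(x)&\le1+e,\tag{C1}\\
G_{xx}(\rho+e)&\ge\rho+4\eps-e,\tag{C2}\\
G_{xx}(d(x)-\rho-4\eps+e)&\ge2\eps-e,\tag{C3}\\
H_x(D+e)&\le\eta+e.\tag{C4}
\end{align}
The \textbf{type} of $x$ is the lexicographically first scale at which it is crowded, if there is one. Points $x,x'$ are \textbf{linked} if they have the same type $(\Lambda,\rho)$ and, with $r=\rho+\eps+e$,
\begin{equation}
\min\{G_{xx'}(r),G_{x'x}(r)\}\ge\rho+3\eps-e.\tag{C5}
\end{equation}
\end{definition}

Condition (C2) is the main one. Condition (C3) excludes points that merely bridge unrelated groups, and (C4) limits the influence of hubs. Every condition becomes weaker as $u$ increases.

\begin{lemma}\label{crowd}
For every $u$, \ $P^*\big(\xi_1\text{ has a type, or }\lambda(\xi_1)\le p\big)\ge4p_\Delta/p-3-20\eps$.
\end{lemma}

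The next lemma is the central step. It says that links cannot percolate, whatever the model.

\begin{lemma}\label{confine}
There are a constant $M=M(\eps,p)$ and sets $\cC_\Lambda(x)$, not depending on $u$ or $\rho$, with $n\mu(\cC_\Lambda(x))\le M\Lambda$ and the following property. Suppose $x_0,\dots,x_T$ are crowded at scale $(\Lambda,\rho)$ and each consecutive pair satisfies {\rm(C5)}. Then $\cC_\Lambda(x_0)$ contains $x_T$ and every $y$ with $\delta(x_T,y)\le r$.
\end{lemma}

The idea is to follow the neighborhood as it moves along the chain. Changing it by at most $2r$ brings in a fresh group of mass about $r+\eps$. Each member of that group must enter the neighborhood and eventually leave, which takes $2(r+\eps)$ changes. The deficit can be sustained only a bounded number of times.

\subsection{Local clustering with landmarks}
The quantities above have the sample versions
\begin{gather*}
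\hat d_i=|N_i|/p,\qquad \hat K_{ij}=[AA]_{ij}/p^2,\qquad\hat\delta_{ij}=\hat d_i+\hat d_j-2\hat K_{ij},\\
\hat G_{ij}(s)=\tfrac1p\,\#\{k\in N_i\setminus\{j\}:\hat\delta_{ik}\le s,\ \hat\delta_{jk}\le s\},\qquad
\hat H_i(s)=\tfrac1p\,\#\{k\in N_i:\hat d_k>s\}.
\end{gather*}
Inserting these in Definition \ref{def:crowd}, again in units of $\Lambda$, defines the \textbf{sample type} of a node and \textbf{sample links} between distinct nodes.

Following every link would be unstable, since a single node can merge two clusters. The algorithm therefore travels only through a sparse set of landmarks. An integer $\ell$ controls their number.

\begin{algorithm}[h]
\caption{\texttt{LandmarkTrans}$(A,u,\ell)$, with seed node 1}
\begin{algorithmic}
\STATE 1. Find the sample type $(\Lambda,\rho)$ of the seed and set $m=2^\ell\lceil n/\Lambda\rceil$. If there is no type, or $m\ge n$, return $\emptyset$.
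\STATE 2. Call the last $m$ nodes landmarks. Let $S$ be the set of landmarks with a sample link to the seed.
\STATE 3. While some landmark outside $S$ has a sample link to a member of $S$, add it to $S$.
\STATE 4. Return all nodes that have a sample link to a member of $S$.
\end{algorithmic}
\end{algorithm}

\subsection{Local inference}

\begin{theorem}\label{upper}
For $p\in(0,1]$ and $\alpha\in(0,1)$ there are $\eps,c,C>0$, and for each $\gamma\in(0,1]$ there are then $\ell_0$ and $\lambda_0$, such that the following holds. Take any $n$ and any exchangeable model with $p_{\max}\le p$ and $\lambda\ge\lambda_0$. Draw $u\in[0,1]$ and $\ell\in\{\ell_0+1,\dots,2\ell_0\}$ uniformly, independently of each other and of the data. There are block systems $\mathcal B_{u,\ell}$, not depending on the data, such that with $P^*$-probability at least
\[
4\,\frac{p_\Delta}p-3-\alpha,
\]
{\rm\texttt{LandmarkTrans}}$(A,u,\ell)$ $\gamma$-recovers a block of $\mathcal B_{u,\ell}$ of size between $c\lambda(\xi_1)$ and $C\lambda(\xi_1)$.
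\end{theorem}

Appendix \ref{appB} contains the proofs for this section. By averaging, in each model some fixed pair $(u,\ell)$ attains the same probability.

\textbf{Remark:} The blocks sit in dense regions of the graph. In the construction, all members of a block are joined by links to a common point $y$. By Lemma \ref{confine} and (C2), each of them expects at least a fraction $\eps$ of its neighbors in the set $\cC_\Lambda(y)$, whose size is at most a constant times their degree.

Fix $p$ and $t\in[0,1]$. Call a probability $v$ \emph{attainable} if there are $c,C>0$ such that for each $\gamma>0$ there is a $\lambda_0$ with the following property. For all $n$, every model with $p_{\max}\le p$, $p_\Delta\ge tp$ and $\lambda\ge\lambda_0$ has a block system and an estimator that $\gamma$-recovers a block of size between $c\lambda(\xi_1)$ and $C\lambda(\xi_1)$ with $P^*$-probability at least $v$.

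\begin{corollary}
The supremum of the attainable probabilities is $(4t-3)_+$.
\end{corollary}
\begin{proof}
Theorem \ref{upper} shows that the supremum is at least this large. For the converse, assume $t<1$ and apply Theorem \ref{lower} with $s=c\lambda$ and $b=C\lambda/n$. Let $n\to\infty$, then $\lambda\to\infty$, then $\gamma\to0$.
\end{proof}

\section{Discussion}

Any fixed level of transitivity produces dense local regions. It guarantees that some of these regions correspond to estimable blocks only when $p_\Delta>\frac34p_{\max}$. Below that level, an assumption such as the local Stochastic Blockmodel of \cite{rq} is indispensable. For instance, they report a transitivity of $0.024$ for the slashdot network. Read as $p_\Delta$, this figure guarantees nothing unless every edge probability is below $0.032$.

Theorem \ref{upper} has three limitations. Recovery is up to a fraction $\gamma$, whereas a planted block can be recovered exactly. The constant $\lambda_0$ does not depend on $n$, but the proof makes it very large, so the algorithm is not proposed for practical use. Finally, the blocks lie in dense regions but are not shown to be internally dense. Whether that can be added without changing the curve $(4t-3)_+$ is open.

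\appendix
\section{Proofs for Section \ref{sec:lower}}\label{appA}

\begin{lemma}\label{rotate}
Let $\Omega$ be the disjoint union of a set $\Omega_0$ and finitely many circles, each with uniform measure of mass at least $q$. For $\theta\in\mathbb R/\mathbb Z$, let $x\mapsto\theta x$ fix $\Omega_0$ and rotate every circle by the fraction $\theta$ of a turn. Suppose $W(\theta x,\theta y)=W(x,y)$ for all $\theta,x,y$. Given that $\xi_1$ lies on a specified circle, the probability that $\hat S$ $\gamma$-recovers a block of size between $s$ and $bn$ is at most $30\gamma+b/q+4/\sqrt{\gamma s}$.
\end{lemma}

\begin{proof}
Assume $\gamma\le1/30$ and $\gamma s\ge16$, since otherwise the bound is trivial. Discard the blocks whose sizes are out of range. Under both $P$ and $P^*$, the point $\xi_1$ is conditionally uniform on its circle.

Fix $x_0$ on that circle. Set $\xi_1=x_0$ and generate the other positions, $A$ and $\hat S$. For each $\theta$, the pair $((\theta\xi_j)_j,A)$ is a sample from the model with the seed at $\theta x_0$. Let $E_\theta$ be the event of $\gamma$-recovery for this sample. The probability to be bounded is $\pi=P(E_\theta)$, with $\theta$ uniform. For an independent uniform $\theta'$, Jensen's inequality gives
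\[
\pi^2\le P(E_\theta\cap E_{\theta'}).
\]
If $\theta x_0$ lies in a block $B$, put $Q_\theta=\theta^{-1}B$, so that the target is $S_\theta=\{j:\xi_j\in Q_\theta\}$. Otherwise $E_\theta$ cannot occur. Fix $\theta$ with $Q=Q_\theta$ defined, and let
\[
X=\{\theta':Q_{\theta'}\text{ is defined and }\mu(Q\sd Q_{\theta'})\le5\gamma\mu(Q)\}.
\]

\textbf{The set $X$ is small.} The function $f(\phi)=\mu(Q\sd\phi Q)/\mu(Q)$ is continuous, even and subadditive, with $f(0)=0$. For $\theta'\in X$, the block containing $\theta'x_0$ differs from $\theta'Q$ in measure at most $5\gamma\mu(Q)$. Two blocks are equal or disjoint. Hence, for $\theta',\theta''\in X$,
\[
f(\theta'-\theta'')\le10\gamma\ \text{ if their blocks agree},\qquad f(\theta'-\theta'')\ge2-20\gamma>1\ \text{ if not}.
\]
If $f<1/2$ everywhere, all these blocks agree, so $X$ has measure at most $b/q$. Otherwise choose $\phi_k$ with $f(\phi_k)=15\gamma k$ for the integers $0\le k\le1/(30\gamma)$. For $k\ne k'$ we have $15\gamma\le f(\phi_k-\phi_{k'})\le1$. The translates $X+\phi_k$ are therefore disjoint, and $X$ has measure at most $30\gamma$.

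\textbf{Rotations outside $X$.} Let $\theta'\notin X$ with $Q_{\theta'}$ defined. Put $U=Q\cup Q_{\theta'}$, $V=Q\sd Q_{\theta'}$ and $v=(n-1)\mu(V)$. Since $\mu(V)>5\gamma\mu(Q)$, we have $\mu(V)\ge4\gamma\mu(U)$ and $v\ge2\gamma s\ge32$. On $E_\theta\cap E_{\theta'}$ the triangle inequality gives $|S_\theta\sd S_{\theta'}|\le2\gamma|S_\theta\cup S_{\theta'}|$, so
\[
\sum_{j\ge2}(1_V-2\gamma1_U)(\xi_j)\le2\gamma\le v/4 .
\]
The sum has mean at least $v/2$ and variance at most $2v$. By Chebyshev's inequality this event has probability at most $32/v\le16/(\gamma s)$.

Since $\theta'$ is independent of $\theta$ and $E_\theta$, the two parts give $\pi^2\le(30\gamma+b/q)\pi+16/(\gamma s)$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
We have $\omega\le(1-t)/2$, so the mass $q$ of the circle satisfies
\[
2\omega\le1-t\le q\le4(1-t),\qquad1-q\le(4t-3)_++\omega .
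\]
Every point has $\lambda(x)=np\omega=\lambda$. Two uniform points of an interval of length $\omega$ are within $\omega/2$ of each other with probability $3/4$. Hence $p_\Delta=p(1-q)+\frac34pq\ge tp$. Bound the probability of recovery by one when $\xi_1$ is an atom, and by Lemma \ref{rotate} otherwise.
\end{proof}

\subsection{Proof of Proposition \ref{cc}}
\begin{proof}
Take two copies of $\mathbb R/\mathbb Z$, a core of mass $\beta$ and a periphery of mass $1-\beta$. Put $h=\lambda/(4\beta n)\le1/4$. Let $W=1$ for two core points whose coordinates are within $2h$, and for a core point and a peripheral point whose coordinates are within $h$. Let $W=0$ otherwise. The average degree is $n(4h\beta^2+4h\beta(1-\beta))=\lambda$. The neighbors of a peripheral node form a clique, and their number is Binomial$(n-1,2h\beta)$. Apply Lemma \ref{rotate} with $q=\beta$.
\end{proof}

\section{Proofs for Section \ref{sec:upper}}\label{appB}

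\subsection{Proof of Lemma \ref{crowd}}
\begin{proof}
Let $t=p_\Delta/p$ and
\[
F(x)=\tfrac12d(x)^2-\int w(x,y)\delta(x,y)\,d\nu(y).
\]
Since $\iint wK\,d\nu\,d\nu=t\int d(x)^2\,d\nu$, we have $\int F\,d\nu=(2t-\frac32)\int d(x)^2\,d\nu$. So under $P^*$ the ratio $F(\xi_1)/d(\xi_1)^2$ has mean $2t-\frac32$. It never exceeds $\frac12$, so it is at least $10\eps$ with probability at least $4t-3-20\eps$.

Take $x$ with $F(x)\ge10\eps d(x)^2$ and $d(x)>1$. It suffices to show that $x$ is crowded at some scale when $e=0$. Choose $\Lambda$ so that $d=d(x)\in(\frac12,1]$ in units of $\Lambda$, and write $G=G_{xx}$. From $\int w(x,y)\delta(x,y)\,d\nu(y)\ge\int_0^d(d-G(s))\,ds$ we get $\int_0^dG\ge d^2/2+10\eps d^2$. Since $0\le G\le d$,
\[
\int_0^d\big[G(s)+G(d-5\eps-s)\big]\,ds\ge d^2+20\eps d^2-5\eps d\ge d(d+5\eps).
\]
So there are $s,s'$ with $s+s'=d-5\eps$ and
\[
G(s)+G(s')\ge d+5\eps=s+s'+10\eps .
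\]
Both $G(s)$ and $G(s')$ are at least $5\eps$, so $s,s'\ge0$. By symmetry we may assume $G(s)\ge s+5\eps$. Round $s$ up to a multiple $\rho$ of $\eps$. Then $G(\rho)\ge\rho+4\eps$ and $d-\rho-4\eps\ge s'$, which give (C2) and (C3). Finally, $F(x)\ge0$ and $\delta(x,y)\ge d(y)-d$ imply $\int w(x,y)d(y)\,d\nu(y)\le\frac32$. Markov's inequality gives (C4).
\end{proof}

\subsection{Proof of Lemma \ref{confine}}
\begin{proof}
Work in units of $\Lambda$, and let
\[
J_\Lambda=\{y:\eps\le d(y)\le3\}.
\]
Let $w^{(1)}$ equal $w$ when both arguments have $d\le D+1$, and zero otherwise. Let $w^{(k)}$ be the kernel of its $k$th power as an operator on $L^2(\nu)$. Then $\int w^{(k)}(x,y)\,d\nu(y)\le(D+1)^k$.

\textbf{Anchors.} For a crowded point $x$, let $V_x=\{y:\delta(x,y)\le r\}$. This set is nonempty by (C2). Call $a$ an \emph{anchor} of $x$ if $\delta(x,a)\le d(x)-\rho-4\eps+e$. By (C3), the anchors have measure at least $\eps$. For $y\in V_x$ and an anchor $a$, \eqref{delta} and (C4) give
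\[
\int_{\{d\le D+1\}}w_xw_yw_a\,d\nu\ge d(x)-\delta(x,y)-\delta(x,a)-(\eta+e)\ge3\eps-4\eta\ge\eps .
\]
Also $d(y),d(a)\le2d(x)\le3$, because both distances from $x$ are at most $d(x)$. Hence
\begin{equation}\label{anchor}
y,a\in J_\Lambda\quad\text{and}\quad w^{(2)}(y,a)\ge\eps\qquad\text{for all }y\in V_x\cup\{x\}\text{ and all anchors $a$ of $x$}.
\end{equation}
Integrating over the anchors,
\begin{equation}\label{cell}
w^{(4)}(y,y')\ge\eps^3\qquad\text{for all }y,y'\in V_x\cup\{x\}.
\end{equation}

\textbf{A continuous path.} A crowded point satisfies (C5) with itself, so assume $T\ge1$. Put $I_i=V_{x_{i-1}}\cap V_{x_i}$. Let $(g_s,h_s)$, $0\le s\le1$, interpolate linearly through the pairs of functions
\[
(w_{x_0},w_{x_0}1_{I_1}),\ (w_{x_1},w_{x_1}1_{I_1}),\ (w_{x_1},w_{x_1}1_{I_2}),\ (w_{x_2},w_{x_2}1_{I_2}),\ \dots,\ (w_{x_T},w_{x_T}1_{I_T}).
\]
This path is continuous in $L^1(\nu)$ and has three properties.
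\begin{enumerate}
\item[(i)] $0\le h_s\le g_s\le1$, $\int g_s\le2$ and $\int h_s\ge r+\eps$. These follow from (C1) and (C5).
\item[(ii)] If $h_s(y)>0$, then $\|g_s-w_y\|_1\le r$. This follows from \eqref{delta} and convexity.
\item[(iii)] The set $\{h_s>0\}$ lies in a single $V_{x_i}$, with $i=0$ for $s=0$ and $i=T$ for $s=1$.
\end{enumerate}

\textbf{Counting entries and exits.} Let $k=4/\eps$ and $\beta=\eps/k$. Put $s_1=0$, and let $s_{j+1}$ be the largest $s$ with $\int\min(h_{s_j},h_s)\ge\beta$. This sequence is nondecreasing. We claim that $s_k=1$.

Suppose not. By maximality and continuity, $\int\min(h_{s_i},h_{s_j})\le\beta$ for all $i<j\le k$. The maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. So (i) gives
\begin{equation}\label{many}
\int\max_{j\le k}g_{s_j}\ge\int\max_{j\le k}h_{s_j}\ge k(r+\eps)-\tfrac12k^2\beta=kr+2 .
\end{equation}
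On the other hand, $h_{s_j}$ and $h_{s_{j+1}}$ are both positive at some point, so $\|g_{s_j}-g_{s_{j+1}}\|_1\le2r$ by (ii). Integrating the pointwise inequality
\[
2\max_{j\le k}g_{s_j}\le g_{s_1}+g_{s_k}+\sum_{j<k}|g_{s_j}-g_{s_{j+1}}|
\]
gives $\int\max_jg_{s_j}\le(k-1)r+2$. Since $r>0$, this contradicts \eqref{many}.

\textbf{Conclusion.} For $j<k$, the set $O_j=\{\min(h_{s_j},h_{s_{j+1}})>0\}$ has measure at least $\beta$. Let $y\in V_{x_T}\cup\{x_T\}$ and $y_j\in O_j$. By (iii), the bound \eqref{cell} applies to every consecutive pair in $x_0,y_1,\dots,y_{k-1},y$. Integrating over the $y_j$ gives $w^{(4k)}(x_0,y)\ge\eps^{3k}\beta^{k-1}$. The lemma therefore holds with
\[
\cC_\Lambda(x)=\{y:w^{(4k)}(x,y)\ge\eps^{3k}\beta^{k-1}\},\qquad M=(D+1)^{4k}\eps^{-3k}\beta^{1-k}.\qedhere
\]
\end{proof}

\subsection{Three lemmas for Theorem \ref{upper}}
Lemma \ref{confine} shows that clusters are not too large. The next lemmas show that they are not too small, that they hardly depend on the landmarks, and that the links can be estimated. In the first two, $u$ and $\sigma=(\Lambda,\rho)$ are fixed, the unit is $\Lambda$, and $\Omega_\sigma\subset J_\Lambda$ is the set of points of type $\sigma$.

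Call $x$ \emph{$\kappa$-rich} if it is linked to a set of points of measure at least $\kappa$, each of which is itself linked to a set of measure at least $\kappa$.

\begin{lemma}\label{rich}
For each $\zeta>0$ there is $\kappa=\kappa(\eps,p,\zeta)>0$ such that the points of $\Omega_\sigma$ that are not $\kappa$-rich have measure at most $\zeta\nu(J_\Lambda)$.
\end{lemma}

\begin{proof}
Fix $a\in J_\Lambda$. The set $U=\{y\in J_\Lambda:w^{(2)}(y,a)\ge\eps\}$ has measure at most $v=(D+1)^2/\eps$. By \eqref{anchor}, it contains $V_x\cup\{x\}$ whenever $a$ is an anchor of $x$.

The kernel $K$ defines a positive semidefinite operator on $L^2(U)$, with trace $\int_U\|w_x\|_2^2\,d\nu(x)\le3v$. Let $\mathcal E$ be the span of its leading $k$ eigenfunctions, and let $K_x$ be the restriction of $K(x,\cdot)$ to $U$. The integral $\int_U\operatorname{dist}(K_x,\mathcal E)^2\,d\nu(x)$ is the sum of squares of the remaining eigenvalues, so it is at most $9v^2/k$. Put $\tau=\eps^{3/2}/12$. For large $k=k(\eps,p,\zeta)$, the points of $U$ with $\operatorname{dist}(K_x,\mathcal E)>\tau$ have measure at most $\eps\zeta/2$. Discard them.

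We have $\|K_x\|_2\le3\sqrt v$ and $d(x)\le3$. By covering a ball in $\mathcal E$, split the remaining points into at most $L=L(\eps,p,\zeta)$ classes, within each of which
\[
\|K_x-K_{x'}\|_2\le3\tau,\qquad|d(x)-d(x')|\le\eps/2 .
\]
Keep in each class only the points of $\Omega_\sigma$ that have $a$ as an anchor. For $x,x'$ in one class, $|\delta(x,y)-\delta(x',y)|\le\eps$ for all $y\in U$ outside a set of measure $(3\tau)^2/(\eps/4)^2=\eps$. Hence
\[
G_{xx'}(r)\ge G_{xx}(\rho+e)-\eps\ge\rho+3\eps-e,
\]
and likewise for $G_{x'x}$. So the points of a class are pairwise linked, and they are $\kappa$-rich if the class has measure at least $\kappa=\eps\zeta/(2L)$.

Thus the points of $\Omega_\sigma$ that have anchor $a$ and are not $\kappa$-rich have measure at most $\eps\zeta$. Integrate over $a\in J_\Lambda$, and recall that the anchors of each crowded point have measure at least $\eps$.
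\end{proof}

For a finite set $Z\subset\Omega$ and $x,y\in\Omega_\sigma$, write $x\sim_Zy$ if there is a chain of links $x,z_1,\dots,z_k,y$ with $k\ge1$ and all $z_i\in Z$. Let $R_Z(x)=\{y:x\sim_Zy\}$. By Lemma \ref{confine}, $R_Z(x)\subset\cC_\Lambda(x)$, so $\nu(R_Z(x))\le M$.

The blocks are built from two auxiliary sequences $(\xi_i')$ and $(\xi_i'')$ of independent draws from $\mu$, independent of everything else. Let $Z'=\{\xi_1',\dots,\xi_m'\}$ with $m=2^\ell\lceil n/\Lambda\rceil$. Label $x\in\Omega_\sigma$ by the least $i$ with $\xi_i''\in R_{Z'}(x)$, if there is one. \emph{A block is the set of all points with a given type and a given label.} Let $B(x)$ be the block containing $x$, or $\emptyset$ if there is none.

\begin{lemma}\label{stable}
Let $\ell$ be uniform on $\{\ell_0+1,\dots,2\ell_0\}$, and let $Z$ consist of $m$ further independent draws from $\mu$. The expected measure of the $\kappa$-rich points $x\in\Omega_\sigma$ that fail to satisfy
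\begin{equation}\label{close}
\nu(R_Z(x))\ge\kappa\quad\text{and}\quad\nu\big(B(x)\sd R_Z(x)\big)\le\gamma\kappa/8
\end{equation}
is at most $C'\nu(\Omega_\sigma)/\ell_0$, where $C'$ depends only on $M,\kappa,\gamma$.
\end{lemma}

\begin{proof}
Let $\psi_\ell$ be the expected $\nu^2$-measure of the pairs with $x\sim_Zy$, given $\ell$. It lies in $[0,M\nu(\Omega_\sigma)]$. Adding $Z'$ to $Z$ doubles the sample. So the pairs related by $\sim_{Z\cup Z'}$ but not by $\sim_Z$ have expected measure
\[
I=E(\psi_{\ell+1}-\psi_\ell)\le M\nu(\Omega_\sigma)/\ell_0 .
\]
Write $R=R_Z$ and $R'=R_{Z'}$. By the symmetry between $Z$ and $Z'$,
\begin{equation}\label{two}
E\int\nu(R(x)\sd R'(x))\,d\nu(x)\le2I .
\end{equation}

Call $(x,y,z)$ \emph{open} if $x\sim_{Z'}y\sim_{Z'}z$ and $x\not\sim_{Z'}z$. Given $Z'$, $x$ and $z$, let $\pi\le M$ be the measure of the $y$ that make the triple open. If $Z$ contains such a $y$, then $x\sim_{Z\cup Z'}z$. This has probability at least $1-\exp(-2^\ell\pi)\ge\pi/(1+M)$. Hence the open triples have expected $\nu^3$-measure at most $(1+M)I$.

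Now fix $Z'$ and average over $(\xi_i'')$. If $\nu(R'(x))>0$, then $y\in B(x)$ with probability $\nu(R'(x)\cap R'(y))/\nu(R'(x)\cup R'(y))$. Therefore
\begin{multline*}
\nu(R'(x))\,E\big[\nu(B(x)\sd R'(x))\mid Z'\big]\\
\le\int_{R'(x)}\nu(R'(x)\sd R'(y))\,d\nu(y)+\int_{\Omega_\sigma\setminus R'(x)}\nu(R'(x)\cap R'(y))\,d\nu(y).
\end{multline*}
The integral over $x$ of the right side is three times the measure of the open triples. So
\begin{equation}\label{hash}
E\int_{\{\nu(R'(x))\ge\kappa\}}\nu(B(x)\sd R'(x))\,d\nu(x)\le3(1+M)I/\kappa .
\end{equation}
Finally, let $x$ be $\kappa$-rich. Then $\nu(R(x))\ge\kappa$ as soon as $Z$ hits a certain set of measure at least $\kappa$. This fails with probability at most $\exp(-2^{\ell_0}\kappa)$, and the same holds for $R'$. Combine this with \eqref{two}, \eqref{hash} and Markov's inequality.
\end{proof}

Say that $j\ne i$ is an \emph{error} for $i$ if exactly one of the following holds: $i$ and $j$ have a sample link, or $\xi_i$ and $\xi_j$ are linked. The next lemma uses the original units, $\nu=n\mu$.

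\begin{lemma}\label{estimate}
Let $u$ be uniform on $[0,1]$. Condition on $\xi_i=x$, and optionally on the position of one other node. Let $d=d(x)$. With probability $1-O(d^{-1/6})$, the sample type of $i$ agrees with the type of $x$, and $i$ has at most $d^{5/6}$ errors. The implied constant depends only on $\eps$ and $p$.
\end{lemma}

\begin{proof}
Assume $d$ is large. By (C1) and (C2), being crowded at $(\Lambda,\rho)$ forces $d(\cdot)$, or $\hat d$ in the sample version, to lie in $[\eps\Lambda,2\Lambda]$. Call $j$ \emph{comparable} if $\eps d/8\le d(\xi_j)\le8d/\eps$. If $\hat d_j$ is correct within a factor of two, a comparable node can be crowded, in either version, only at the $O(1)$ scales with $\eps d/32\le\Lambda\le16d/\eps^2$. Only these scales are considered below. For them, all arguments of $G$ and $H$ are at most $C_1d$, where $C_1=16(D+1)/\eps^2$. Call $j$ \emph{moderate} if $d(\xi_j)\le4C_1d$.

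\textbf{Concentration near $i$.} Let $Y$ be the union of the sets $\cC_\Lambda(x)$ over these scales, so $\nu(Y)=O(d)$. The \emph{roots} are the conditioned nodes and the nodes with position in $Y$. A path is \emph{admissible} if it starts at a root, has length at most four, and all its nodes except possibly the last are moderate. Let $\cN$ be the set of endpoints of admissible paths. With probability $1-O(1/d)$, the following hold.
\begin{enumerate}
\item[(a)] $|\hat d_k-d(\xi_k)|\le\max\{d,d(\xi_k)\}^{2/3}$ for all $k\in\cN$.
\item[(b)] $|\hat K_{jk}-K(\xi_j,\xi_k)|\le d^{2/3}$ for all distinct $j,k\in\cN$ with $j$ moderate.
\item[(c)] For $j,j'\in\cN$ with $j$ moderate, and integers $0\le s\le2C_1d$, the number of $k\in N_j$ with $\delta(\xi_j,\xi_k)\le s$ and $\delta(\xi_{j'},\xi_k)\le s$ is within $d^{2/3}$ of $pG_{\xi_j\xi_{j'}}(s)$. The number of $k\in N_j$ with $d(\xi_k)>s$ is within $d^{2/3}$ of $pH_{\xi_j}(s)$.
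\end{enumerate}
Indeed, the union of two admissible paths has at most ten nodes, and is spanned by a forest growing from roots in which every parent is moderate. So the expected number of pairs of admissible paths is $O(d^{10})$. Given the positions and edges of such a pair, each count above is a binomial variable plus $O(1)$. Its mean is $O(d)$, or at most $d(\xi_k)$ in (a). By Bernstein's inequality each assertion fails with probability at most $2\exp(-c_1d^{1/3})$, for some $c_1=c_1(\eps,p)>0$. A first moment bound completes the argument. Assume (a)--(c) from now on.

Let $j\in\cN$ be comparable and $k\in\cN\setminus\{j\}$. If $k$ is moderate, then $\hat d_k$ and $\hat\delta_{jk}$ are correct within $O(d^{2/3})$. If not, they and their true values all exceed $C_1d$. Now consider comparable nodes that end admissible paths of length at most three. All their neighbors lie in $\cN$. So by (c), their $\hat G$ and $\hat H$ agree with $G$ and $H$ up to shifts of $O(d^{2/3})$ in argument and value. Hence there is $\iota=O(d^{-1/3})$ such that, for these nodes, each of (C1)--(C5) satisfies
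\begin{equation}\label{sandwich}
\text{true version at }u-\iota\ \Longrightarrow\ \text{sample version at }u\ \Longrightarrow\ \text{true version at }u+\iota .
\end{equation}
We may assume $u\in[\iota,1-\iota]$, at a cost of $2\iota$ in probability.

\textbf{Sample links stay near $i$.} Suppose $i$ and $j$ have a sample link at scale $(\Lambda,\rho)$. By (C5) there is $k\in N_i\setminus\{j\}$ with $\hat\delta_{ik},\hat\delta_{jk}\le r\Lambda$. The first bound makes $k$ moderate. By (C2), $\hat d_j\ge(r+2\eps)\Lambda$, so the second bound gives $\hat K_{jk}\ge\eps\Lambda$. Thus $j$ and $k$ have at least $p^2\eps\Lambda$ common neighbors. By (C4), at most $2p\eta\Lambda=p^2\eps\Lambda/2$ of these have $\hat d>(D+1)\Lambda$. Any other common neighbor lies in $\cN$ and is moderate by (a).

So $j$ ends an admissible path of length at most three, and is comparable by (a). By \eqref{sandwich}, the points $x$ and $\xi_j$ satisfy (C1)--(C5) at this scale with $u=1$. Lemma \ref{confine} now gives $\xi_j\in Y$.

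\textbf{Counting errors.} A true link between $x$ and $\xi_j$ also forces $\xi_j\in Y$. So every error $j$ is a comparable root. By \eqref{sandwich}, one of the $O(1)$ conditions on $x$ and $\xi_j$ then changes its truth value between $u-\iota$ and $u+\iota$. Each condition is monotone in $u$, so for fixed $\xi_j$ this has probability $O(\iota)$. The expected number of roots for which it happens is $O(\iota d)=O(d^{2/3})$, and Markov's inequality gives the bound on errors. The same argument for $x$ alone shows that the types agree with probability $1-O(\iota)$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
\begin{proof}
Take $\eps\le\alpha/80$, $\zeta=\alpha\eps^3/44$, and $\kappa$ from Lemma \ref{rich}. Probabilities are over the data, $u$, $\ell$ and the auxiliary sequences.

\textbf{One scale.} Fix $\sigma=(\Lambda,\rho)$ with $J_\Lambda$ nonempty, and work in units of $\Lambda$. Let $Z$ be the positions of the last $m=2^\ell\lceil n/\Lambda\rceil$ nodes. Choose $\ell_0$ so that $C'/\ell_0\le\zeta/2$ in Lemma \ref{stable}. In what follows, asymptotic statements refer to $\Lambda\to\infty$ with $\alpha,p,\gamma$ fixed, and are uniform in $n$ and the model. Since $J_\Lambda$ is nonempty, $n/\Lambda\ge\eps$. Therefore $m=O(n/\Lambda)=o(n)$.

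Condition on $\xi_1=x\in J_\Lambda$. Call a node $i$ with $\xi_i\in J_\Lambda$ \emph{faulty} if the conclusion of Lemma \ref{estimate} fails for it, or if some landmark is an error for it. Given $\xi_1$ and $\xi_i$, the other nodes are exchangeable, and the links do not depend on which nodes are landmarks. So $i$ is faulty with conditional probability
\[
O(\Lambda^{-1/6})+O(\Lambda^{5/6}m/n)=o(1).
\]
The expected number of landmarks in $\cC_\Lambda(x)$ is at most $mM\Lambda/n=O(1)$. Hence, with probability $1-o(1)$, there are at most $\Lambda^{1/12}$ of them, none is faulty, and the seed is not faulty.

If this happens and $x$ has type $\sigma$, then by Lemma \ref{confine} and induction the algorithm visits exactly the landmarks that it would visit using the true links. Its output $\hat S$ then satisfies
\begin{equation}\label{output}
\big|\hat S\sd\{j:\xi_j\in R_Z(x)\}\big|=O(\Lambda^{11/12}).
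\end{equation}

Suppose also that \eqref{close} holds. Then $\frac78\kappa\le\nu(B(x))\le M+\kappa$. The positions of the $(1-o(1))n$ nodes other than the seed and the landmarks are independent of $B(x)$ and $R_Z(x)$. By Chebyshev's inequality, except with probability $o(1)$, at least $\kappa\Lambda/2$ of them lie in $B(x)$ and at most $\gamma\kappa\Lambda/4$ lie in $B(x)\sd R_Z(x)$.

Given $u$, $\ell$ and $x$, the set $B(x)$ is independent of $Z$. So when $\nu(B(x))\le M+\kappa$, the number of landmarks in $B(x)\cup\cC_\Lambda(x)$ has mean $O(1)$, and exceeds $\Lambda^{1/12}$ with probability $o(1)$. Together with \eqref{output}, these bounds give $|\hat S\sd S_*|\le\gamma\kappa\Lambda/2\le\gamma|S_*|$ for large $\Lambda$. Since $p\eps\Lambda\le\lambda(x)\le2\Lambda$, the size of $B(x)$ lies between $c\lambda(x)$ and $C\lambda(x)$, where
\[
c=\kappa/4,\qquad C=(M+\kappa)/(p\eps).
\]
Neither constant depends on $\gamma$.

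Let $E_\sigma$ be the event that $\xi_1$ has type $\sigma$ and the conclusion of the theorem fails. Adding the exceptions in Lemmas \ref{rich} and \ref{stable}, there is $\Lambda_0=\Lambda_0(\alpha,p,\gamma)\ge1$ such that
\[
P(E_\sigma)\le2\zeta\mu(J_\Lambda)\qquad\text{whenever }\Lambda\ge\Lambda_0 .
\]

\textbf{All scales.} Return to the original units, and put $\Sigma=\int d(x)^2\,d\mu\ge\lambda^2$. On $E_\sigma$, the density of $P^*$ with respect to $P$ is at most $4\Lambda^2/\Sigma$. A point $x$ lies in $J_\Lambda$ only if $\Lambda\le d(x)/\eps$, so
\[
\sum_\Lambda\Lambda^2\mu(J_\Lambda)\le\frac{4\Sigma}{3\eps^2}.
\]
There are at most $2/\eps$ values of $\rho$. Hence
\[
\sum_{\sigma:\ \Lambda\ge\Lambda_0}P^*(E_\sigma)\le\frac2\eps\cdot8\zeta\cdot\frac4{3\eps^2}\le\frac\alpha2 .
\]
A seed whose type has $\Lambda<\Lambda_0$, or with $\lambda(\xi_1)\le p$, has $d(\xi_1)\le2\Lambda_0$. This event has $P^*$-probability at most $4\Lambda_0^2/\lambda^2$, which is at most $\alpha/4$ when $\lambda\ge\lambda_0=4\Lambda_0/\sqrt\alpha$. By Lemma \ref{crowd}, the conclusion of the theorem holds with $P^*$-probability at least
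\[
4p_\Delta/p-3-20\eps-\alpha/2-\alpha/4\ \ge\ 4p_\Delta/p-3-\alpha .
\]

This probability is an average over the auxiliary sequences, which are independent of the data and of $(u,\ell)$. Fix a realization of the sequences that attains at least the average. The resulting block systems $\mathcal B_{u,\ell}$ do not depend on the data, and the theorem follows.
\end{proof}

\end{document}
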